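\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\operatorname{\mathbf{Prob}}}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Reasoning without Shortcuts:\\ The $\gamma_2$ Complexity of Backward Bellman Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chitra models chain-of-thought reasoning as a discretized controlled diffusion and proposes that $\Theta(\gamma_2^2/\epsilon^2)$ Bellman steps give accuracy $\epsilon$, where $\gamma_2$ is Talagrand's functional of the state space or of the reward support.
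We determine how many steps $\gamma_2$ can guarantee.
For Lipschitz problems in arbitrary dimension, in which a near-optimal policy stays in a set $S$, backward Bellman iteration needs $\Theta(\gamma_2(S)^2/\epsilon^8)$ steps in the worst case.
Without drift the answer is $\Theta(\gamma_2(S)^2/\epsilon^4)$.
If step lengths are chosen adaptively, the two exponents become $6$ and $2$, up to a factor $\log^2(1/\epsilon)$.
The example with exponent $8$ has constant coefficients and a single correct answer.
The matching upper bounds come from a coupling whose error depends on the effective rank of the quadratic variation, which we bound by generic chaining.
\end{abstract}

\section{Introduction}
A reasoning model reaches its answer through a finite sequence of decisions.
One way to ask how long the sequence must be is to compare it with an ideal controller that can revise its action at every instant.
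The ideal value $\Vb$ solves a Hamilton--Jacobi--Bellman (HJB) equation, and the best value attainable with $N$ equally spaced decisions is the output of $N$ steps of backward Bellman iteration.
Since the state is a context window of enormous dimension, a useful bound on $N$ cannot depend on that dimension.

\paragraph{Step Counts from Metric Complexity.}
Chitra~\cite{chitra} suggests replacing dimension by Talagrand's $\gamma_2$ functional.
The mesh selected in \cite[Claims 3.1, 4.3 and 4.5]{chitra} has order $\epsilon^2/\gamma_2^2$.
The resulting step counts are summarized there as $\Theta(\gamma_2(S)^2/\epsilon^2)$ for forward iteration on a state space $S$, and the same expression with $S$ replaced by the reward support for backward iteration.
The second count is the basis for that paper's case for sparse rewards.
Its derivation assumes a consistency estimate for the scheme, whose constant is not bounded in terms of $\gamma_2$.
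This leaves open what $\gamma_2$ and the Lipschitz constants guarantee by themselves.

\paragraph{Piecewise Constant Policies.}
In fixed dimension, the cost of holding each action for a time $\delta$ is a classical subject.
Krylov~\cite{krylov99} bounded it by $O(\delta^{1/6})$ for degenerate diffusions with Lipschitz data.
Jakobsen, Picarelli and Reisinger~\cite{jpr} improved this to $O(\delta^{1/4})$, a rate that enters recent error bounds for learned controllers~\cite{bcsw}.
For actions changed at stopping times, Barles and Jakobsen~\cite{bj} showed that a switching cost $k$ changes the value by $O(k^{1/3})$.
These are the closest earlier results that we know.
Their proofs mollify over the ambient space, so the constants depend on its dimension.
We know of no earlier rate for this problem that depends only on $\gamma_2$ and the size of the data.

\paragraph{This Paper.}
Suppose that a near-optimal policy stays in a set $S$ with $\gamma_2(S)\le\gamma$, and that the drift has norm at most $\beta\le1$.
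We prove that the worst-case number of Bellman steps is
\[
\Theta\!\left(\frac{\gamma^2}{\epsilon^4}\Big(1+\frac{\beta}{\epsilon}\Big)^4\right),
\]
with absolute constants.
Adaptive step lengths save a factor $\epsilon^2$, up to $\log^2(1/\epsilon)$.
The extreme cases are as follows, with that logarithm omitted in the second row.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & No drift ($\beta=0$) & Drift ($\beta=1$)\\
\midrule
Uniform steps (Bellman iteration) & $\gamma^2/\epsilon^4$ & $\gamma^2/\epsilon^8$\\
Adaptive steps & $\gamma^2/\epsilon^2$ & $\gamma^2/\epsilon^6$\\
\bottomrule
\end{tabular}
\end{center}
Thus the factor $\gamma_2^2$ in~\cite{chitra} is the right one, while the factor $\epsilon^{-2}$ is right in only one of the four cases.
One family of examples gives all the lower bounds.
When drift is present, the example has one correct answer, which a continuous policy reaches exactly with probability $0.9$.
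A policy with too few steps comes within $\epsilon$ of it with probability at most $0.1$.

\paragraph{Techniques and Their Sources.}
The lower bound rests on the transience of Brownian motion.
For the upper bound, a discrete controller simulates a continuous one and maintains a discrepancy variable that is Gaussian given the simulated history.
This is an intertwining in the sense of Rogers and Pitman~\cite{rp}.
The covariance of the discrepancy is a matrix power of the accumulated quadratic variation.
That choice, and the telescoping trace inequality used with it, follow AdaGrad~\cite{dhs}.
Our adaptive stopping rule is a local rule of the type studied by Lov\'asz and Winkler~\cite{lw}.
Eldan~\cite{eldan} used Gaussian width to bound the trace of a covariance in a different setting.

\paragraph{Notation.}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm for vectors and the Hilbert--Schmidt norm for matrices.
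\item $\preceq$ is the positive semidefinite order, and $\cN(0,P)$ is the centered Gaussian law with covariance $P$.
\item $c,C$ and the constants in $\lesssim$, $\asymp$ and $\Theta$ are absolute. They do not depend on any dimension or on the action space.
\item A measure and its density share a symbol.
\end{itemize}

\section{Controlled Diffusions and their Bellman Iterations}
A \emph{problem} consists of a compact metric action space $A$, an initial state $x_0\in\R^d$, and continuous functions $b,\sigma,r$ on $\R^d\times A$ and $g$ on $\R^d$.
A \emph{policy} $\alpha$ is a progressively measurable $A$-valued process on a filtered space carrying a $p$-dimensional Brownian motion $W$. It may use extra randomness.
Its state and payoff are
\[
dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\quad X_0=x_0,
\qquad
J(\alpha)=\E\Big[\int_0^1 r(X_t,\alpha_t)\,dt+g(X_1)\Big].
\]
We write $\Vb=\sup_\alpha J(\alpha)$. The following normalization is in force throughout.

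\medskip\noindent\textbf{Assumption.}
\emph{The functions $b,\sigma,r,g$ are $1$-Lipschitz in the state, and $|b|\le\beta\le1$, $|\sigma|\le1$, $|r|\le1$.}

\paragraph{Uniform Steps.}
Let $\delta=1/N$. A \emph{uniform $N$-step policy} is constant on each interval $[k\delta,(k+1)\delta)$.
By dynamic programming, the best payoff $V^\delta$ of such policies equals $V_0(x_0)$, where
\[
V_N=g,\qquad V_k(x)=\max_{a\in A}\E\Big[\int_0^\delta r(X^{x,a}_t,a)\,dt+V_{k+1}(X^{x,a}_\delta)\Big]
\]
and $X^{x,a}$ starts at $x$ under the constant action $a$.
Replacing the exact transition by an Euler step changes $V^\delta$ by $O(\sqrt\delta)$, by the usual strong error estimate.
This is absorbed in our upper bound, and in our examples the two iterations coincide.
Set
\[
N_{\rm unif}(\epsilon)=\min\{N:V^{1/N}\ge\Vb-\epsilon\}.
\]

\paragraph{Adaptive Steps.}
An \emph{adaptive policy} is constant between consecutive members of an increasing sequence of stopping times.
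Its \emph{steps} are the resulting nonempty subintervals of $[0,1)$.
Let $N_{\rm ad}(\epsilon)$ be the infimum of the expected number of steps, over adaptive policies with $J\ge\Vb-\epsilon$.
Both quantities count time steps. Neither includes the cost of evaluating a Bellman operator.

\paragraph{The State Space.}
A policy is \emph{confined} to a compact set $S$ if, almost surely, $X_t\in S$ for all $t\le1$.
Let $\Vb_S$ be the supremum of $J$ over these policies.

\begin{definition}
The class $\mathcal C(\gamma,\beta,\epsilon)$ consists of all problems, in any dimension and with drift bound $\beta$, for which some compact $S$ satisfies $\gamma_2(S)\le\gamma$ and $\Vb_S\ge\Vb-\epsilon/2$.
\end{definition}

\noindent A set that no policy can leave has $\Vb_S=\Vb$.
The definition also allows $S$ to omit states that only poor policies visit, in the spirit of backward search.

\section{Generic Chaining and Quadratic Variation}
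For a compact set $S\subset\R^d$, Talagrand's functional is
\[
\gamma_2(S)=\inf\ \sup_{x\in S}\ \sum_{n\ge0}2^{n/2}\dist(x,S_n).
\]
Here the sets $S_n\subset S$ range over sequences in which $S_0$ is a single point and $S_n$ has at most $2^{2^n}$ points.
Call a random vector $\Gamma$ \emph{sub-Gaussian} if $\E e^{\langle v,\Gamma\rangle}\le e^{|v|^2/2}$ for every $v$.
We use the generic chaining bound and the majorizing measure theorem~\cite{talagrand}. They state that
\begin{equation}\label{eq:talagrand}
\E\sup_{x\in S}\langle x,\Gamma\rangle\lesssim\gamma_2(S),
\qquad\qquad
\E\sup_{x\in S}\langle x,G\rangle\asymp\gamma_2(S)
\end{equation}
for sub-Gaussian $\Gamma$ and standard Gaussian $G$.
A sub-Gaussian vector has $\E|\Gamma|^2\le d$.
So if $\gamma\ge\max\{1,\gamma_2(S)\}$, then for any random vector $x$, however it depends on $\Gamma$,
\begin{equation}\label{eq:pair}
\E\dist(x,S)^2\le 1/d\qquad\Longrightarrow\qquad \E\langle x,\Gamma\rangle\lesssim\gamma .
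\end{equation}

\paragraph{Effective Rank.}
A set with small $\gamma_2$ need not be close to any subspace of low dimension, as the simplex shows.
However, a single trajectory in such a set can have substantial noise in only a few directions.

\begin{claim}[Effective Rank of a Confined Trajectory]\label{claim:rank}
Let $x_{k+1}=x_k+\eta b_k+\sqrt\eta\,\sigma_k\xi_k$ for $0\le k<h$, with $x_0$ square integrable.
Suppose that $x_k,b_k,\sigma_k$ are adapted to a filtration $(\cF_k)$, with $|b_k|\le\beta$ and $|\sigma_k|\le1$, and that $\xi_k$ is standard Gaussian, $\cF_{k+1}$-measurable and independent of $\cF_k$.
Let $\tau=h\eta$ and $Q=\eta\sum_{k<h}\sigma_k\sigma_k^T$.
If $\E\dist(x_h,S)^2\le1/d$ and $\gamma\ge\max\{1,\gamma_2(S)\}$, then for all $\theta>0$,
\[
D(\theta):=\E\Tr\big[Q(Q+\theta^2I)^{-1}\big]\le\frac{C\gamma}{\theta}+\frac{\beta^2\tau^2}{\theta^2}.
\]
\end{claim}

\noindent The proof is in Appendix~\ref{app:rank}.
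The last term appears because drift can erase old noise and so make room for noise in new directions.
Our lower bound exploits exactly this.

\section{Formal Results}

\begin{theorem}[Worst-Case Step Counts]\label{thm:main}
There is an absolute $\epsilon_0>0$ such that for all $\gamma\ge1$, $\beta\in[0,1]$ and $0<\epsilon\le\epsilon_0$,
\[
\sup_{\mathcal C(\gamma,\beta,\epsilon)}N_{\rm unif}(\epsilon)\asymp\frac{\gamma^2}{\epsilon^4}\Big(1+\frac\beta\epsilon\Big)^4
\]
and
\[
\frac{\gamma^2}{\epsilon^2}\Big(1+\frac\beta\epsilon\Big)^4\ \lesssim\
\sup_{\mathcal C(\gamma,\beta,\epsilon)}N_{\rm ad}(\epsilon)\ \lesssim\
\frac{\gamma^2}{\epsilon^2}\Big(1+\frac\beta\epsilon\Big)^4\log^2\frac1\epsilon .
\]
\end{theorem}

\noindent The next two subsections give the two halves of the theorem.

\subsection{Lower Bounds}

\begin{claim}[An Answer That Short Chains Miss]\label{claim:lower}
Let $\gamma\ge1$ and $\beta\in[0,1]$, and let $\epsilon>0$ be below an absolute constant.
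There are coefficients $b(a),\sigma(a)$ that do not depend on the state, with $p=4$, $|b|\le\beta$ and $|\sigma|\le 1$, and compact sets $K\subset S\subset\R^d$ with $\gamma_2(S)\le\gamma$, such that the following hold from $x_0=0$.
\begin{enumerate}[label=(\roman*)]
\item Some policy confined to $S$ has $\Prob(X_1\in K)\ge9/10$.
\item We have $\Prob\big(\min_{t\le1}\dist(X_t,K)\le\epsilon\big)\le1/10$ for every uniform policy with at most $c\gamma^2(1+\beta/\epsilon)^4/\epsilon^4$ steps.
The same bound holds for every adaptive policy with at most $c\gamma^2(1+\beta/\epsilon)^4/\epsilon^2$ expected steps.
\item If $\beta\ge4\cdot10^4\epsilon$, then $K$ is a single point.
If $\beta=0$, then the $\epsilon$-neighborhood of $K$ in $\R^d$ also has $\gamma_2\le\gamma$.
\end{enumerate}
\end{claim}

\noindent Appendix~\ref{app:lower} gives the construction.
In it, progress toward the answer requires noise, and the noise also disturbs one of many memory cells.
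Only a tiny disturbance per cell can be repaired.
A continuous policy spreads the noise thinly over a block of cells, repairs the block by drift, and moves to the next block.
Only one block is disturbed at a time, so $\gamma_2$ barely notices how many blocks there are.
A single long step already disturbs a cell by more than can be repaired.

To obtain the lower bounds in Theorem~\ref{thm:main}, apply the claim with $2\epsilon$ in place of $\epsilon$ and use the outcome reward
\begin{equation}\label{eq:reward}
r=0,\qquad g(x)=\big(2\epsilon-\dist(x,K)\big)_+ .
\end{equation}
Then $1.8\epsilon\le\Vb_S\le\Vb\le2\epsilon$, so the problem lies in $\mathcal C(\gamma,\beta,\epsilon)$.
The policies in (ii) earn at most $0.2\epsilon<\Vb-\epsilon$.
All Bellman iterates in this example are $1$-Lipschitz, and the transitions are Gaussian with exactly the prescribed mean and covariance.

Part (ii) does not require the policy to stay in $S$.
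The lower bounds therefore persist if an episode ends with zero reward on leaving $S$, so that $S$ is the entire state space.

\subsection{Upper Bounds}

\begin{claim}[Dimension-Free Convergence]\label{claim:upper}
For every problem, every compact $S$, every $\gamma\ge\max\{1,\gamma_2(S)\}$ and every $\delta=1/N$,
\[
\Vb_S-V^\delta\ \le\ C\Big[(\gamma^2\delta)^{1/4}+\beta^{1/2}(\gamma^2\delta)^{1/8}\Big].
\]
For $0<\epsilon\le1/2$, some adaptive policy has payoff at least $\Vb_S-\epsilon/2$ and at most $C\gamma^2\epsilon^{-2}(1+\beta/\epsilon)^4\log^2(1/\epsilon)$ expected steps.
\end{claim}

\noindent Appendix~\ref{app:upper} derives this from the algorithm of \S\ref{sec:alg}.
The first bound is at most $\epsilon/2$ once $N\ge C\gamma^2(\epsilon^{-4}+\beta^4\epsilon^{-8})$, which completes the proof of Theorem~\ref{thm:main}.
The coefficients here may depend on the state, and the noise may be degenerate.

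\subsection{Consequences for Sparse Rewards}
These results also show when the complexity of the reward can replace that of the state space.
\begin{enumerate}
\item \emph{The set of correct answers gives no bound in general.}
Fix a small $\epsilon$ and $\beta=1$, and let $\gamma\to\infty$ in Claim~\ref{claim:lower}.
The answer set is one point, yet $N_{\rm unif}$ and $N_{\rm ad}$ are unbounded.
In particular, the constants in the rates of~\cite{krylov99,jpr} must grow with the dimension.
\item \emph{The reward support does not give the exponent $2$ for Bellman iteration.}
For $\beta=0$, the reward~\eqref{eq:reward} has $\gamma_2(\supp g)\le\gamma$, with the support taken in all of $\R^d$.
Yet $N_{\rm unif}\gtrsim\gamma^2/\epsilon^4$.
\item \emph{The proposed backward count does hold in one setting.}
Suppose that $b=0$ and that some $\epsilon/2$-optimal policy ends in a compact set $K$ almost surely.
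Its state is a martingale, so it is confined to the convex hull of $K$.
By~\eqref{eq:talagrand}, the hull has $\gamma_2\lesssim\gamma_2(K)$.
Hence $N_{\rm ad}\lesssim(1+\gamma_2(K))^2\epsilon^{-2}\log^2(1/\epsilon)$.
\end{enumerate}

\section{Tracking a Continuous Policy with Few Steps}\label{sec:alg}
We now turn a policy $\alpha$ confined to $S$ into a uniform or adaptive policy.
The parameters are a scale $\theta=\sqrt\delta$, where $\delta=1/N$ and $\gamma\theta\le1$, and a window length $\tau\in\{1,\frac12,\frac14,\dots\}$.
Put
\[
(\kappa,\Lambda)=\begin{cases}\big(\tfrac13,\ 1\big)&\text{in the uniform case},\\[2pt] \big(\tfrac12,\ \log\frac{e}{\gamma\theta}\big)&\text{in the adaptive case},\end{cases}
\qquad\qquad
\cE^2=\frac{\Lambda\gamma\theta}{\tau}+\beta^2\tau .
\]

\paragraph{The Fine Chain.}
Let $M$ be a large power of two, $\eta=\delta/M$ and $n=1/\eta$.
As $M\to\infty$, the policy $\alpha$ is a limit in $dt\otimes\Prob$ measure of policies that take a constant value $a_k$ on each $[k\eta,(k+1)\eta)$; see~\cite[\S3.2]{krylovbook}.
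Let $\xi_k=\eta^{-1/2}(W_{(k+1)\eta}-W_{k\eta})$ and
\[
x_{k+1}=x_k+\eta b_k+\sqrt\eta\,\sigma_k\xi_k,\qquad (b_k,\sigma_k,r_k)=(b,\sigma,r)(x_k,a_k).
\]
Bounded convergence and Gronwall's inequality give $\max_k\E|x_k-X_{k\eta}|^2\to0$ and convergence of the payoffs.
Fix $M\ge\max\{20/\theta,1/\tau\}$ so large that
\begin{equation}\label{eq:fine}
\max_{k\le n}\E\dist(x_k,S)^2\le1/d,\qquad
\E\Big[\eta\sum_{k<n}r_k+g(x_n)\Big]\ge J(\alpha)-\cE .
\end{equation}
No estimate below depends on $M$.

\subsection{Step Rules}
The controller will simulate all $n$ rounds of the fine chain but act in only a few of them.
It keeps a noise balance $Z\in\R^d$ and a clock balance $U\in\R$.
Given $P\succeq20\theta^2I$ and a matrix $\sigma$ with $|\sigma|\le1$, define
\[
\nu(u)\propto\operatorname{sech}\frac{u}{20\theta},\qquad
\pi=\cN(0,P)\otimes\nu,\qquad
\ell=\Tr(\sigma^TP^{-1}\sigma)+\frac1{20\theta},
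\]
where $\nu$ is a probability density.
Let $B$ be a Brownian motion, and let $H_t$ denote convolution with the law of $(\sigma B_t,t)$.

\begin{claim}[Step Rules]\label{claim:step}
Let $(Z,U)\sim\pi$ be independent of $B$.
There are two randomized rules, called uniform and adaptive, each of which observes $(Z,U)$ and produces stopping times $t$ and $s\in\{0,t\}$ that are multiples of $\eta$, such that:
\begin{enumerate}[label=(\alph*)]
\item $(Z+\sigma B_t,\,U+t)$ has law $H_\eta\pi$. In particular, $\E t=\eta$.
\item $\E[s^j\mid Z,U]\lesssim\eta\theta^{j-1}$ for $j=1,2,3$.
\item The uniform rule chooses $s$ and $t$ before seeing $B$. It has $s\in\{0,\delta\}$, $t-s\in\{0,\eta\}$ and $\E(t-s)\le5\eta(\delta\ell)^2$.
\item The adaptive rule has $s=t$ and $\Prob(s>0)\le2\eta\ell$.
\end{enumerate}
\end{claim}

\noindent Both rules are constructed in Appendix~\ref{app:step}.
By (a), a rare long step changes the law of the balances exactly as a certain step of length $\eta$ would.
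The controller executes the duration $s$ and only simulates the remainder $t-s$.

\subsection{The Tracking Algorithm}
Divide the rounds $0,\dots,n-1$ into $1/\tau$ windows of equal length.
In a window that begins at round $k_0$, let
\[
Q_k=\eta\sum_{i=k_0}^k\sigma_i\sigma_i^T,\qquad P_k=20\theta^2\big(I+Q_k/\theta^2\big)^\kappa,
\]
with $Q_{k_0-1}=0$.
The matrices $P_k$ increase with $k$ by the L\"owner--Heinz inequality.
At the start of the window, discard the old balances and draw fresh ones, $(Z_{k_0},U_{k_0})\sim\cN(0,20\theta^2I)\otimes\nu$.
Round $k$ proceeds as follows, with fresh randomness for every draw.
\begin{enumerate}
\item Draw $a_k$ from its conditional law in the fine chain, given the simulated $(a_i,\xi_i)_{i<k}$.
\item Draw $\chi_k\sim\cN(0,P_k-P_{k-1})$.
\item Apply the step rule for $(P_k,\sigma_k)$ to $(Z_k+\chi_k,U_k)$ with a new Brownian motion $B^k$, obtaining $t_k$ and $s_k$.
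Play $a_k$ in the real system for a time $s_k$, with $B^k$ as its driving noise.
\item Let $Z'=Z_k+\chi_k+\sigma_kB^k_{t_k}$.
Draw $\xi_k$ from the conditional law of $\xi$ given $Z+\sqrt\eta\,\sigma_k\xi=Z'$, where $Z\sim\cN(0,P_k)$ and $\xi\sim\cN(0,I)$ are independent.
\item Set $Z_{k+1}=Z'-\sqrt\eta\,\sigma_k\xi_k$ and $U_{k+1}=U_k+t_k-\eta$, and compute $x_{k+1}$.
\end{enumerate}
After the last round, play a fixed action forever.
All durations are multiples of $\eta$, and the decision to execute each segment of length $\eta$ is made before its noise is seen.
We may therefore take the executed segments to be the successive increments of one Brownian motion.
Restricted to $[0,1]$, the procedure is then a policy $\alpha'$.

\begin{claim}[Tracking Guarantee]\label{claim:track}
With either rule, $J(\alpha')\ge J(\alpha)-C\cE$.
With the uniform rule, $\alpha'$ is a uniform $N$-step policy.
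With the adaptive rule, it takes at most $C\cE^2/\theta^2$ steps in expectation.
\end{claim}

\noindent The analysis is carried out in Appendix~\ref{app:track}.

\section{Conclusion and Future Work}
Talagrand's functional does give a dimension-free bound on the number of Bellman steps, and the dependence on it is quadratic.
The dependence on the accuracy is $\epsilon^{-8}$, and it cannot be improved even when there is one correct answer.

Two questions remain.
The first is whether the factor $\log^2(1/\epsilon)$ for adaptive steps is needed.
The second concerns sets $S$ that the Lipschitz dynamics cannot leave under any policy.
Claim~\ref{claim:upper} covers these sets.
In our examples, however, a poor policy leaves $S$ or is terminated on doing so, and we do not know whether full invariance lowers the exponents.

\appendix

\section{Proof of Claim~\ref{claim:rank}}\label{app:rank}
Let $\Delta_k=\eta\sigma_k\sigma_k^T$ and $F_k=\theta^2I+\sum_{i\le k}\Delta_i$, so that $F_{-1}=\theta^2I$.
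We test the endpoint against the vector
\[
\Gamma=\theta\sum_{k<h}F_k^{-1}\sqrt\eta\,\sigma_k\xi_k .
\]
For $0\preceq E\prec I$ we have $E\preceq(I-E)^{-1}-I$.
Taking $E=F_k^{-1/2}\Delta_kF_k^{-1/2}$ gives $F_k^{-1}\Delta_kF_k^{-1}\preceq F_{k-1}^{-1}-F_k^{-1}$.
The sum of the conditional covariances of the terms of $\Gamma$ therefore satisfies
\[
\Sigma:=\theta^2\sum_{k<h}F_k^{-1}\Delta_kF_k^{-1}\preceq I-\theta^2(Q+\theta^2I)^{-1}=Q(Q+\theta^2I)^{-1}\preceq I .
\]
Hence $\E|\Gamma|^2\le D(\theta)$.
Also $\E\exp(\langle v,\Gamma\rangle-v^T\Sigma v/2)=1$ by successive conditioning, so $\Gamma$ is sub-Gaussian.

Since $F_k\preceq Q+\theta^2I$, orthogonality of martingale increments gives
\[
\E\Big\langle\sum_{k<h}\sqrt\eta\,\sigma_k\xi_k,\ \Gamma\Big\rangle=\theta\,\E\sum_{k<h}\Tr(F_k^{-1}\Delta_k)\ge\theta D(\theta).
\]
The first vector in this pairing is $x_h-x_0-\eta\sum_kb_k$, and $\E\langle x_0,\Gamma\rangle=0$.
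By~\eqref{eq:pair} and Cauchy--Schwarz,
\[
\theta D(\theta)\le C\gamma+\beta\tau\sqrt{D(\theta)}\le C\gamma+\frac{\theta D(\theta)}2+\frac{\beta^2\tau^2}{2\theta}.
\]
Rearranging proves the claim.\qed

\section{Proof of Claim~\ref{claim:lower}}\label{app:lower}
The notation introduced here is local to this appendix.

\paragraph{Construction.}
We call $\beta\ge4\cdot10^4\epsilon$ the \emph{drift case}.
In that case let $m=\lfloor(\beta/(4\cdot10^4\epsilon))^2\rfloor$, and otherwise let $m=1$.
In both cases $m\asymp(1+\beta/\epsilon)^2$.
For a small absolute constant $c_1$, fixed below, put
\[
L=100\epsilon,\qquad\rho=\frac{10^4\epsilon}{\sqrt m},\qquad q=\Big\lfloor\frac{c_1\gamma^2}{\rho^2}\Big\rfloor,\qquad\rho_0=\frac\rho{\sqrt q}.
\]
For small $\epsilon$ we have $q\ge1$, and
\begin{equation}\label{eq:rho0}
\rho_0\asymp\frac{\epsilon^2}{m\gamma},\qquad\rho_0\le\frac\epsilon4 .
\end{equation}
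A state is a triple $(z,y,u)$, with $z\in\R$ and $u\in\R^m$.
The vector $y$ consists of $m$ blocks $y_j$, each made of $q$ cells $y_{ji}\in\R^3$.
Write $W=(W^0,W')\in\R\times\R^3$.
The actions are as follows; coordinates that are not mentioned do not move.
\begin{itemize}
\item The idle action does nothing.
\item The noise action $(j,i)$ has $dz=\frac12dW^0$ and $dy_{ji}=\frac12dW'$.
\item In the drift case only, there is a repair action $(j,v)$ for each $v\in(\R^3)^q$ with $\max_i|v_i|\le q^{-1/2}$.
It has $dy_j=\frac\beta2v\,dt$ and $du_j=\frac\beta2dt$.
\end{itemize}
The action space is compact, $|\sigma|\le1$ and $|b|\le\beta$.
In the drift case let $K=\{(L,0,\rho\mathbf 1)\}$.
Otherwise let $K=\{(L,y,0):\max_i|y_{1i}|\le\rho_0\}$.
Under any policy, let $\mathsf M$ be the martingale part of $y$.
Call a cell \emph{touched} once its noise action has been played.

Let $\mathcal B_j$ be the set of $y$ that are supported on block $j$ and have $|y|\le\rho$.
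Let $\mathcal L\subset\R^m$ be the polygonal path through the points $\rho(e_1+\dots+e_j)$, $j=0,\dots,m$.
Define
\[
S=[-19L,L]\times\bigcup_{j\le m}\mathcal B_j\times\mathcal L .
\]
Gaussian width, the second expectation in~\eqref{eq:talagrand}, is additive over products.
The three factors have widths at most $19L$, $\rho(\sqrt{3q}+\sqrt{2\log m})$ and $2\rho\sqrt m$.
The second bound follows from Gaussian concentration and the third from Doob's inequality.
Thus $\gamma_2(S)\le C(\sqrt{c_1}\gamma+\epsilon)$, with $C$ independent of $c_1$.
When $\beta=0$, the $\epsilon$-neighborhood of $K$ lies in a ball of radius $2\rho$ in dimension $3q+2$, so it satisfies the same bound.
Choosing $c_1$ and then $\epsilon$ small makes this bound at most $\gamma$.
This also proves (iii).

\paragraph{A Successful Policy.}
Process the blocks in order.
In block $j$, play each noise action $(j,i)$ in turn until $|y_{ji}|=\rho_0$.
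Once $z$ reaches $-19L$ or $L$, stop the current noise action and skip all later ones.
In the drift case, finish every block, touched or not, by setting $v=-y_j/\rho$ and playing $(j,v)$ for a time $2\rho/\beta$.
This brings $y_j$ to $0$ and $u_j$ to $\rho$.
Idle after the last block.
The state never leaves $S$, and the repairs take total time $2m\rho/\beta\le1/2$.

Let this policy run to completion, ignoring the horizon, and let $T$ be the time it spends on noise actions.
The martingale $z$ stays in $[-19L,L]$, so it ends at $-19L$ with probability at most $1/20$.
At completion, $\E(L-z)(z+19L)\ge0$ gives $\E z^2\le19L^2$. Therefore
\[
\E T=4\E z^2\le76L^2,\qquad\E|\mathsf M|^2=\tfrac34\E T\le57L^2 .
\]
If the cells run out before $z$ reaches an endpoint, then $|\mathsf M|^2=mq\rho_0^2=10^4L^2$.
This has probability below $0.01$.
Also $\Prob(T>1/2)\le152L^2\le0.01$ for small $\epsilon$.
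Outside these three events, the policy finishes by time $1$ at a point of $K$. This proves (i).

\paragraph{What Success Requires.}
Take any adaptive policy; this includes the uniform ones.
Suppose that $\dist(X_t,K)\le\epsilon$ at a time when $k$ cells have been touched. We claim that
\begin{equation}\label{eq:success}
|z-L|\le\epsilon,\qquad|\mathsf M|\le2\epsilon+\rho_0\sqrt k .
\end{equation}
Note that $\mathsf M$ vanishes on untouched cells.
Without repair actions we have $\mathsf M=y$, and~\eqref{eq:success} follows from the definition of $K$.
In the drift case,
\[
|\mathsf M_{ji}|\le|y_{ji}|+\frac{u_j}{\sqrt q}\le|y_{ji}|+\rho_0+\frac{|u_j-\rho|}{\sqrt q}.
\]
Taking the Euclidean norm over touched cells gives $|\mathsf M|\le|y|+\rho_0\sqrt k+|u-\rho\mathbf 1|$, which implies~\eqref{eq:success}.

Next, $\zeta=(z-L,\mathsf M)$ is a continuous martingale.
Its diffusion matrix is either $0$ or $\Pi/4$, where $\Pi$ is a projection of rank $4$.
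For $x\ne0$,
\[
\Tr\big(\Pi\,\nabla^2|x|^{-1}\big)=|x|^{-3}\big(3|\Pi x|^2/|x|^2-4\big)\le0 .
\]
So $|\zeta|^{-1}$, stopped when $|\zeta|=5\epsilon$, is a bounded supermartingale. It follows that
\begin{equation}\label{eq:transient}
\Prob\big(\min_t|\zeta_t|\le5\epsilon\big)\le5\epsilon/L=1/20 .
\end{equation}
To prove (ii), it now suffices to show that, outside an event of probability $1/20$, condition~\eqref{eq:success} forces $|\mathsf M|\le4\epsilon$.
Indeed, this gives $|\zeta|\le\sqrt{17}\epsilon<5\epsilon$, and~\eqref{eq:transient} applies.

\paragraph{Adaptive Steps.}
Suppose that the expected number of steps is at most $\epsilon^2/(20\rho_0^2)$.
By~\eqref{eq:rho0}, this threshold has order $\gamma^2m^2/\epsilon^2$.
With probability at least $19/20$, at most $\epsilon^2/\rho_0^2$ cells are ever touched.
Then~\eqref{eq:success} gives $|\mathsf M|\le3\epsilon$.

\paragraph{Uniform Steps.}
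Suppose that $\sqrt\delta\ge12800\rho_0$.
By~\eqref{eq:rho0}, this holds whenever $N\le c\gamma^2m^2/\epsilon^4$.
The function $\psi(x)=\min\{1,4\rho_0/|x|\}$ is superharmonic on $\R^3$.
At the grid times consider
\[
\Phi=\prod_{(j,i)\text{ touched}}\Big(\frac12+800\,\psi(\mathsf M_{ji})\Big).
\]
A step on a touched cell does not increase the expectation of its factor.
A step on a new cell sets $\mathsf M_{ji}=\frac12\sqrt\delta\,G$, with $G$ standard Gaussian in $\R^3$.
Since $\E|G|^{-1}\le1$, the new factor has expectation at most $\frac12+6400\rho_0/\sqrt\delta\le1$.
Other actions leave $\Phi$ unchanged.
Thus $\Phi$ is a nonnegative supermartingale starting at $1$, and with probability at least $19/20$ it stays below $20$.

If $k\ge1$ cells are touched and at least half of them have $|\mathsf M_{ji}|\le4\rho_0$, then $\Phi\ge(800/2)^{k/2}\ge20$.
So on the event above, at every grid time, at least half of the touched cells have $|\mathsf M_{ji}|>4\rho_0$.
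Between grid times only one cell of $\mathsf M$ changes.
At any time, therefore, at least $(k-3)/2$ of the $k$ touched cells have this property, and $|\mathsf M|^2\ge8\rho_0^2(k-3)$.
Combining this with~\eqref{eq:success} gives
\[
|\mathsf M|\le2\epsilon+\sqrt3\,\rho_0+|\mathsf M|/\sqrt8 .
\]
As $\rho_0\le\epsilon/4$, we conclude that $|\mathsf M|\le4\epsilon$.\qed

\section{Proof of Claim~\ref{claim:upper}}\label{app:upper}
Fix a policy $\alpha$ confined to $S$; if there is none, there is nothing to prove.
Every payoff is within $3$ of $g(x_0)$, so for the first bound we may assume $\gamma\theta\le1$, where $\theta=\sqrt\delta$.
If $\beta^2\le\gamma\theta$, take $\tau=1$.
Otherwise take a dyadic $\tau\le1$ within a factor $2$ of $\sqrt{\gamma\theta}/\beta$.
In both cases $\cE^2\lesssim\gamma\theta+\beta\sqrt{\gamma\theta}$.
Now apply Claim~\ref{claim:track} and take the supremum over $\alpha$.

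For the second bound, choose $\alpha$ with $J(\alpha)\ge\Vb_S-\epsilon/4$, and let $\epsilon'=c\epsilon$.
Take a dyadic $\tau\le1$ within a factor $2$ of $\min\{1,\epsilon'^2/\beta^2\}$.
Take $\theta=N^{-1/2}$ within a factor $2$ of $\epsilon'^2\tau/(\gamma\log(1/\epsilon'))$.
Since $\tau\ge\epsilon'^2/2$, we have $\Lambda\lesssim\log(1/\epsilon')$ and hence $\cE\lesssim\epsilon'$.
For small $c$, Claim~\ref{claim:track} gives $J(\alpha')\ge\Vb_S-\epsilon/2$.
The expected number of steps is at most a constant times
\[
\frac{\epsilon'^2}{\theta^2}\asymp\frac{\gamma^2\log^2(1/\epsilon)}{\epsilon^2\tau^2}\asymp\frac{\gamma^2}{\epsilon^2}\Big(1+\frac\beta\epsilon\Big)^4\log^2\frac1\epsilon,
\]
as required.\qed

\section{Proof of Claim~\ref{claim:step}}\label{app:step}
We use the bounds $|(\log\nu)'|\le(20\theta)^{-1}$ and $|(\log\nu)''|\le(20\theta)^{-2}$.

\paragraph{The Adaptive Rule.}
For $v\ge0$, the measure $H_v\pi$ is $\cN(0,P+v\sigma\sigma^T)\otimes\nu(\cdot-v)$.
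Differentiate the logarithm of its density in $v$ and drop the nonnegative quadratic term.
This gives $\partial_v\log H_v\pi\ge-\ell$.
Hence $H_\eta\pi\ge(1-q)\pi$ pointwise, where $q=1-e^{-\eta\ell}$. Define
\[
q_0=1-(1-q)^2\le2q,\qquad \omega=\frac{(1-q)^2\,\pi}{H_\eta\pi}\le1-q .
\]
With probability $1-q_0$ set $t=0$.
Otherwise run the process $(Z+\sigma B_v,U+v)$ in segments of length $\eta$.
After each segment, continue with probability $\omega$, evaluated at the current point.
Let $s=t$ be the total duration. Then (d) holds because $q_0\le2\eta\ell$.

Let $o$ be the expected occupation measure of the points at which segments begin.
It is finite and solves $o=q_0\pi+\omega H_\eta o$.
The right side is a contraction in total variation and has $\pi$ as a fixed point, so $o=\pi$.
The law of the final point is therefore
\[
(1-q_0)\pi+(1-\omega)H_\eta\pi=H_\eta\pi,
\]
which is (a).
Once the rule starts, the number of segments is dominated by a geometric variable with mean $1/q$, whatever the starting point.
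Thus $\E[s^j\mid Z,U]\le2q\cdot j!\,(\eta/q)^j$.
Since $\ell\ge1/(20\theta)$ and $\eta\le\theta$, we have $\eta/q\le40\theta$, and (b) follows.

\paragraph{The Uniform Rule.}
Put $l=\delta\ell$.
Then $1/M\le\theta/20\le l\le1/10$.
We first construct a measure $\mu\ge0$ of mass $e^{-5l^2}$ such that
\begin{equation}\label{eq:mu}
\mu\le2\pi,\qquad\bar\mu:=\frac1M\sum_{i=0}^{M-1}H_{i\eta}\mu\le\pi .
\end{equation}
For $v>-2$, let $f_v$ be the density of $\cN(0,P+v\delta\sigma\sigma^T)\otimes\nu(\cdot-v\delta)$.
Then $f_0=\pi$, and $H_{w\delta}f_v=f_{v+w}$ for $w\ge0$.
Let $\lambda_i$ be the eigenvalues of $\delta P^{-1/2}\sigma\sigma^TP^{-1/2}$, so that $\sum_i\lambda_i+\delta/(20\theta)=l$.
Fix a point $(z,u)$, and let $z_i$ be the coordinates of $P^{-1/2}z$ in the corresponding eigenbasis. Then
\[
\varphi(v):=\log f_v(z,u)=\text{const}-\frac12\sum_i\Big[\log(1+v\lambda_i)+\frac{z_i^2}{1+v\lambda_i}\Big]+\log\nu(u-v\delta).
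\]
Let $\psi=\frac12\sum_i\lambda_iz_i^2/(1+v\lambda_i)^2\ge0$.
On $[-1,0]$, differentiation in $v$ gives
\[
|\varphi'-\psi|\le l,\qquad\varphi''\ge-4l\psi-l^2\ge-4l\varphi'-5l^2 .
\]
Consequently, with primes denoting derivatives in $v$,
\[
f_v'\ge-lf_v,\qquad f_v\le e^lf_0,\qquad f_v''=(\varphi'^2+\varphi'')f_v\ge-9l^2f_v .
\]
Set $m_v=f_v+\frac12f_v'$.
It has total mass $1$ and satisfies $H_{w\delta}m_v=m_{v+w}$.
On $[-1,0]$ we have $m_v\ge f_v/2>0$ and $m_v'\ge-2lf_v\ge-4lm_v$.
Two integrations by parts yield
\[
\int_{-1}^0m_v\,dv=f_0-\int_{-1}^0\frac{-v(1+v)}2f_v''\,dv\le\Big(1+\frac{9}{12}e^ll^2\Big)f_0\le e^{l^2}\pi .
\]
The inequality $m_v'\ge-4lm_v$ gives
\[
m_{-1}\le e^{4l}\int_{-1}^0m_v\,dv,\qquad\frac1M\sum_{i=0}^{M-1}m_{-1+i/M}\le e^{4l/M}\int_{-1}^0m_v\,dv\le e^{5l^2}\pi .
\]
So $\mu=e^{-5l^2}m_{-1}$ satisfies~\eqref{eq:mu}.

With densities evaluated at $(Z,U)$, the rule chooses
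\[
(t,s)=\begin{cases}(\delta,\delta)&\text{with probability }\mu/(M\pi),\\(\eta,0)&\text{with probability }1-\bar\mu/\pi,\\(0,0)&\text{otherwise.}\end{cases}
\]
These are valid probabilities because $\mu/M\le\bar\mu\le\pi$.
The resulting law is
\[
\pi+\frac1M(H_\delta-I)\mu+(H_\eta-I)(\pi-\bar\mu).
\]
By telescoping, $(H_\eta-I)\bar\mu=\frac1M(H_\delta-I)\mu$, so this law equals $H_\eta\pi$. That proves (a).
From $\mu\le2\pi$ we get $\E[s^j\mid Z,U]\le2\eta\delta^{j-1}$, which implies (b).
Finally, $\E(t-s)=\eta(1-e^{-5l^2})\le5\eta l^2$, which gives (c).\qed

\section{Proof of Claim~\ref{claim:track}}\label{app:track}
We use repeatedly that $\theta\le\theta/\tau\le\cE^2$.

\paragraph{Conditional Laws.}
Let $\cF_k=\sigma(a_0,\xi_0,\dots,\xi_{k-1},a_k)$.
Let $\cG_k$ contain everything drawn before step 3 of round $k$.
Fix a window with rounds $k_0\le k<k_1$, and let $\cH$ contain everything drawn in earlier windows.
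When discussing this window, $(Z_{k_1},U_{k_1})$ means the balances before they are discarded.
We claim that for $k_0\le k\le k_1$,
\begin{equation}\label{eq:invariant}
(Z_k,U_k)\sim\cN(0,P_{k-1})\otimes\nu\quad\text{conditionally on }\cH\vee\cF_k .
\end{equation}
This holds at $k_0$. Suppose it holds at $k$, and condition on $\cH\vee\cF_k$, which fixes $\sigma_k$ and $P_k$.
After step 2 the balances have law $\pi=\cN(0,P_k)\otimes\nu$.
By Claim~\ref{claim:step}(a), $(Z',U_k+t_k)$ has law $H_\eta\pi$.
Steps 4 and 5 then give
\[
(Z_{k+1},U_{k+1},\xi_k)\sim\pi\otimes\cN(0,I).
\]
The next action depends only on $\cF_k$, $\xi_k$ and fresh randomness, so~\eqref{eq:invariant} holds at $k+1$.

The argument also shows that $\xi_k$ is standard Gaussian and independent of $\cF_k$.
Hence the simulated sequence $(a_k,\xi_k)$ has the law of the fine chain.
In particular,~\eqref{eq:fine} holds for it, and Claim~\ref{claim:rank} applies in each window.
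Claim~\ref{claim:step}(a) also gives
\begin{equation}\label{eq:meant}
\E[t_k\mid\cH\vee\cF_k]=\eta .
\end{equation}

\paragraph{Growth of the Covariance.}
Let $Q=Q_{k_1-1}$ and $\Psi=\theta^2\,\E\Tr[(I+Q/\theta^2)^\kappa-I]$.
For $u\ge0$,
\[
(1+u)^\kappa-1\le6\int_1^\infty\frac u{u+v}\,v^{\kappa-1}dv .
\]
To see this, restrict the integral to $[1,2]$ if $u\le1$, and to $[u,2u]$ otherwise.
Applying the inequality to the eigenvalues of $Q/\theta^2$ gives
\[
\Psi\le6\theta^2\int_1^\infty D(\theta\sqrt v)\,v^{\kappa-1}dv .
\]
For $\kappa=1/3$, Claim~\ref{claim:rank} bounds this by $C(\gamma\theta+\beta^2\tau^2)$.
For $\kappa=1/2$, use that claim when $v\le(\gamma\theta)^{-2}$, and use $D(\theta\sqrt v)\le\tau/(\theta^2v)$ for larger $v$.
The first range contributes at most $C(\Lambda\gamma\theta+\beta^2\tau^2)$ and the second at most $C\gamma\theta$.
In both cases,
\begin{equation}\label{eq:trace}
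\E\Tr(P_{k_1-1}-P_{k_0-1})=20\Psi\lesssim\tau\cE^2 .
\end{equation}
The map $F\mapsto\Tr F^\kappa$ is concave on positive definite matrices, so
\[
\eta\Tr\big[\sigma_k^T(I+Q_k/\theta^2)^{\kappa-1}\sigma_k\big]\le\frac{\theta^2}\kappa\Big[\Tr(I+Q_k/\theta^2)^\kappa-\Tr(I+Q_{k-1}/\theta^2)^\kappa\Big].
\]
Summing over all rounds of all windows, we obtain
\begin{equation}\label{eq:potential}
\eta\sum_{k<n}\E\Tr\big[\sigma_k^T(I+Q_k/\theta^2)^{\kappa-1}\sigma_k\big]\lesssim\cE^2 .
\end{equation}

\paragraph{Step Count and Clock.}
Let $\ell_k$ be the value of $\ell$ in round $k$.
Let $O=\sum_k(t_k-s_k)\in[0,1]$ be the time that is simulated but not executed.

In the adaptive case $O=0$ and $\kappa-1=-\kappa$.
By Claim~\ref{claim:step}(d) and~\eqref{eq:potential}, the expected number of steps is at most
\[
1+2\eta\sum_{k<n}\E\ell_k\lesssim1+\frac{\cE^2}{\theta^2}+\frac1\theta\lesssim\frac{\cE^2}{\theta^2}.
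\]
In the uniform case every executed step has length $\delta$, so $\alpha'$ is a uniform policy.
Here $\kappa-1=-2\kappa$. Cauchy--Schwarz and $|\sigma_k|\le1$ give
\[
(\delta\ell_k)^2\lesssim\theta^2+\Big(\Tr\big[\sigma_k^T(I+Q_k/\theta^2)^{-1/3}\sigma_k\big]\Big)^2\le\theta^2+\Tr\big[\sigma_k^T(I+Q_k/\theta^2)^{-2/3}\sigma_k\big].
\]
By Claim~\ref{claim:step}(c) and~\eqref{eq:potential}, it follows that $\E O\lesssim\cE^2$.

Let $T_k=\sum_{i<k}s_i$ be the real time at the start of round $k$.
Within a window, $\sum_{i=k_0}^{k-1}(t_i-\eta)=U_k-U_{k_0}$, which has $L^2$ norm at most $C\theta$ by~\eqref{eq:invariant}.
So for either rule,
\begin{equation}\label{eq:clock}
\E O\lesssim\cE^2,\qquad\E|T_n-1|\le C\theta/\tau+\E O\lesssim\cE^2 .
\end{equation}

\paragraph{Noise Discrepancy.}
The balance $Z_k$ has norm at least of order $\theta\sqrt d$, but we show that its change over a window is small.
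Let $R=Z_k-Z_{k_0}$ and $\bar b=\eta\sum_{i=k_0}^{k-1}b_i$, so that $|\bar b|\le\beta\tau$. By construction,
\[
R=\sum_{i=k_0}^{k-1}\big(\chi_i+\sigma_iB^i_{t_i}\big)-(x_k-x_{k_0}-\bar b).
\]
Each $\chi_i$ is centered given everything drawn before it.
By optional stopping, each $\sigma_iB^i_{t_i}$ is centered given $\cG_i$.
These terms are therefore orthogonal to $Z_{k_0}$ in $L^2$, and so is $x_{k_0}$.
Since $\bar b$ is $\cF_k$-measurable,~\eqref{eq:invariant} gives $\E\langle Z_k,\bar b\rangle=0$. Thus
\[
-\E\langle Z_{k_0},R\rangle=\E\langle Z_{k_0},x_k\rangle+\E\langle R,\bar b\rangle\le C\gamma\theta+\beta\tau(\E|R|^2)^{1/2},
\]
where we applied~\eqref{eq:pair} to the standard Gaussian vector $Z_{k_0}/(\sqrt{20}\,\theta)$.
Now
\[
\E|R|^2=\E|Z_k|^2-\E|Z_{k_0}|^2-2\E\langle Z_{k_0},R\rangle,
\]
and the first difference is at most $20\Psi$.
With~\eqref{eq:trace}, this gives $\E|R|^2\lesssim\tau\cE^2$.

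By~\eqref{eq:invariant}, $\E[R\mid\cH]=0$, so the vectors $R$ from different windows are orthogonal.
Their sum $R^*_k$ over all complete and partial windows before round $k$ therefore has second moment at most $C\cE^2$.
Define
\[
u_k:=\sum_{i<k}\sigma_i\big(B^i_{s_i}-\sqrt\eta\,\xi_i\big)=R_k^*-\sum_{i<k}\chi_i-\sum_{i<k}\sigma_i\big(B^i_{t_i}-B^i_{s_i}\big).
\]
Each of the last two sums has orthogonal terms.
The first has second moment at most $C\cE^2$ by~\eqref{eq:trace}, and the second at most $\E O$.
Hence $\E|u_k|^2\lesssim\cE^2$ for all $k\le n$.

\paragraph{Drift Discrepancy.}
Within a window, $\sum_{i=k_0}^{k-1}(t_i-\eta)b_i$ is centered given $\cH$, by~\eqref{eq:meant}.
Its norm is at most $\beta(2\tau+|U_k-U_{k_0}|)$, so its second moment is at most $C(\beta^2\tau^2+\theta^2)\lesssim\tau\cE^2$.
Again the contributions of different windows are orthogonal.
Moreover, $|\sum_{i<k}(t_i-s_i)b_i|^2\le O^2\le O$. Therefore
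\[
v_k:=\sum_{i<k}(s_i-\eta)b_i\qquad\text{satisfies}\qquad\E|v_k|^2\lesssim\cE^2 .
\]

\paragraph{State Discrepancy.}
Let $Y$ be the real state, continued beyond time $1$, and let $e_k=Y_{T_k}-x_k$.
Then $e_k=u_k+v_k+\sum_{i<k}\Delta_i$, where
\[
\Delta_i=\int_0^{s_i}\big(b(Y_{T_i+t},a_i)-b_i\big)dt+\int_0^{s_i}\big(\sigma(Y_{T_i+t},a_i)-\sigma_i\big)dB^i_t .
\]
Let $I_i=\int_0^{s_i}|Y_{T_i+t}-x_i|^2dt$.
Let $m_i^*$ be the largest norm of the martingale part of $Y_{T_i+t}-Y_{T_i}$ over $t\le s_i$.
Then $I_i\le3s_i(|e_i|^2+s_i^2+m_i^{*2})$.
The Burkholder--Davis--Gundy inequality, whose constant is independent of the dimension, gives $\E[m_i^{*4}\mid\cG_i]\lesssim\E[s_i^2\mid\cG_i]$.
By Cauchy--Schwarz and Claim~\ref{claim:step}(b),
\begin{equation}\label{eq:I}
\E[I_i\mid\cG_i]\lesssim\eta\big(|e_i|^2+\theta\big).
\end{equation}
The coefficients are $1$-Lipschitz and $|b|\le1$, so
\begin{align*}
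\big|\E[\Delta_i\mid\cG_i]\big|^2&\le\E[s_i\mid\cG_i]\,\E[I_i\mid\cG_i]\lesssim\eta^2\big(|e_i|^2+\theta\big),\\
\E\big[|\Delta_i|^2\mid\cG_i\big]&\le8\E[s_i^2\mid\cG_i]+2\E[I_i\mid\cG_i]\lesssim\eta\big(|e_i|^2+\theta\big).
\end{align*}
Split $\sum_i\Delta_i$ into the sum of its conditional means and a martingale.
Using $n\eta=1$ and $\theta\le\cE^2$, we obtain
\[
\E|e_k|^2\lesssim\cE^2+\eta\sum_{i<k}\E|e_i|^2 .
\]
The discrete Gronwall inequality gives $\max_{k\le n}\E|e_k|^2\lesssim\cE^2$.

\paragraph{Payoff.}
Every payoff is within $3$ of $g(x_0)$, so we may assume $\cE\le1$.
Since $T_n$ is a stopping time, It\^o's isometry and~\eqref{eq:clock} give
\[
\E|Y_1-Y_{T_n}|\le\E|T_n-1|+(\E|T_n-1|)^{1/2}\lesssim\cE .
\]
Hence $\E|g(Y_1)-g(x_n)|\lesssim\cE$.

For the running reward, replacing the horizon $1$ by $T_n$ changes the expectation by at most $\E|T_n-1|$.
Replacing the integrand in round $i$ by $r_i$ changes it by at most $\sum_i(\E s_i\,\E I_i)^{1/2}\lesssim\cE$, by~\eqref{eq:I}.
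Replacing $\sum_is_ir_i$ by $\sum_it_ir_i$ changes it by at most $\E O$.
Finally, $\E\sum_it_ir_i=\E\,\eta\sum_ir_i$ by~\eqref{eq:meant}.
Together with~\eqref{eq:fine}, these bounds give $J(\alpha')\ge J(\alpha)-C\cE$.\qed

\end{document}
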